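# The Price of Discarding Losses: Tight Projection-free Dynamic Regret in High Dimension with Subexponential Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonsmooth convex losses, the projection-free algorithms of Wan, Xue, and Zhang (2021) attain $O(T^{2/3}V^{1/3})$ dynamic regret, where $T$ is the horizon and $V\in[1,T]$ bounds the variation of the losses on the decision set. They make polynomially many linear optimization calls per round, and use only a few gradients of each loss although the whole function is revealed. We determine what the remaining information is worth. Consider a randomized learner that knows $V$, sees each Lipschitz loss on all of $\mathbb R^d$, makes $K$ calls per round, and then discards the loss, keeping at most $2^{d/\mathrm{poly}(KT)}$ bits. For $d\ge\mathrm{poly}(KT)$, we prove that the minimax dynamic regret is $\Theta(V+\min\{T^{4/5}(V/K)^{1/5},T/\sqrt K\})$. Adding a unit quadratic to the losses changes it to $\Theta(V+\min\{T^{3/4}(V/K)^{1/4},T/\sqrt K\})$. If the learner may store one loss, both rates fall to $\Theta(V+T^{2/3}(V/K)^{1/3})$, and we give the tight rate for every intermediate retention time. Thus, in high dimension, the oracle counts of Wan, Xue, and Zhang cannot be improved by more than logarithmic factors without memory exponential in $d$.

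## Introduction

In online convex optimization, a learner picks a decision $x_t$ from a convex set $\mathcal K\subset\mathbb R^d$ in each of $T$ rounds. It is then shown a convex loss $f_t$ and pays $f_t(x_t)$ (Zinkevich 2003). A projection-free learner accesses $\mathcal K$ only through a linear optimization (LO) oracle, which is often much cheaper than a projection (Hazan and Kale 2012). In a changing environment, one bounds the dynamic regret $R_D$ in terms of the functional variation $V_T$:

$$R_D=\sum_{t=1}^T\Big(f_t(x_t)-\min_{x\in\mathcal K}f_t(x)\Big),\qquad V_T=\sum_{t=2}^T\max_{x\in\mathcal K}|f_t(x)-f_{t-1}(x)|.$$

Wan, Xue, and Zhang (2021) obtained such bounds without smoothness. Their algorithm OCG+ restarts every $\gamma$ rounds. Given $V\in[1,T]$ with $V_T\le V$, it achieves $O(T^{2/3}V^{1/3})$ for convex losses, with $\gamma\approx(T/V)^{2/3}$ and $\gamma$ LO calls per round. For strongly convex losses it achieves $O(\sqrt{TV\log T})$, with $\gamma\approx\sqrt{T\log T/V}$ and $\gamma^2$ calls per round. Their ensemble Multi-OCG+ does not need to know $V$.

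Are so many calls necessary? The lower bounds of Besbes, Gur, and Zeevi (2015), against which these rates are compared, concern noisy feedback and do not count LO calls. In fact, full information permits a shortcut. A learner can store one loss and spread an offline solver for it over the next $\gamma$ rounds, which gives $O(T^{2/3}V^{1/3})$ with one call per round. However, a loss may represent a large batch of data, and online algorithms normally discard data after use. One might expect a good summary of the loss to serve equally well.

We prove that it does not. We allow the learner $K$ calls per round, unrestricted access to the last $h$ losses, and an arbitrary summary of $S$ bits. Suppose that $V$ is known, $d\ge\mathrm{poly}(KT)$, and $S$ lies between $\tilde O(d)$ and $2^{d/\mathrm{poly}(KT)}$. Our results are as follows.

- We determine the minimax dynamic regret up to absolute constants, jointly in $T,V,K,h$ and the modulus of strong convexity. It does not depend on $S$ in this range.
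- For convex losses, the rate $T^{2/3}V^{1/3}$ is attainable if and only if $hK=\Omega((T/V)^{2/3})$. OCG+ is the endpoint $h=1$ of this tradeoff, and the shortcut is the endpoint $K=1$.
- For strongly convex losses and $h=1$, the rate $\sqrt{TV}$ is attainable if and only if $K=\Omega(T/V)$. This is the count used by OCG+, up to a logarithm.

The main contribution is the lower bound. For long periods, our losses almost coincide on $\mathcal K$ with a single linear function. Their formulas contain a long list of vectors, only one of which matters on $\mathcal K$. The learner can recognize that vector only after finding a particular vertex of $\mathcal K$, and by then the list has been replaced.

## Related Work

We discuss the closest results on static regret, dynamic regret, and memory.

### Static Regret

With one LO call per round, the known rates are $O(T^{3/4})$ for convex losses (Hazan and Kale 2012) and $O(T^{2/3})$ for strongly convex losses (Wan and Zhang 2021; see also Kretzu and Garber 2021). Sinha (2026) proved that the first rate is optimal for deterministic learners. Weibel et al. (2026b) and Aggarwal (2026) established the dimension-free rate $\Theta(\sqrt T+T^{3/4}K^{-1/4})$ for randomized learners.

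These lower bounds allow unlimited memory, and their losses change substantially on $\mathcal K$. They say nothing comparable for small $V_T$, since a fixed nonsmooth objective needs only $\Theta(\epsilon^{-2})$ calls for accuracy $\epsilon$ (Lan 2013; Thekumparampil et al. 2020).

Our decision set builds on these works. From Weibel et al. (2026b) we take vertices formed from a common walk and a private coordinate, and the use of shrinkage and a small ball to control the oracle. Sinha (2026) uses a similar path, and Aggarwal (2026) uses phases of about $\epsilon^{-2}$ calls. Hiding a chain in random directions follows Woodworth and Srebro (2016). The new ingredients are losses that barely change on this set, and the proof that a summary cannot exploit their stability.

### Dynamic Regret

Restarting for functional variation is due to Besbes, Gur, and Zeevi (2015). With full information and unrestricted access to $\mathcal K$, minimizing the previous loss gives $O(1+V_T)$, and linear dependence on $V_T$ is necessary (Zhao and Zhang 2021; Campolongo and Orabona 2021). For smooth losses, Wan, Zhang, and Song (2023) achieve $O(\sqrt{T(1+V_T)})$ with one LO call per round. They note the oracle cost of Multi-OCG+ and leave the nonsmooth case open.

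### Memory Constraints

Memory lower bounds for first-order convex optimization concern subquadratic memory (Marsden et al. 2022; Menart, Nikolov, and Shamir 2026). Information-theoretic memory bounds are also known for estimation (Shamir 2014) and continual learning (Chen, Papadimitriou, and Peng 2022). Limited data retention was studied for statistical tasks by Immorlica et al. (2024). We know of no earlier exponential memory lower bound for projection-free learning.

## Main Results

We define the model, state the lower bound, and then give a matching algorithm.

### Preliminaries

The learner knows positive integers $T,K,d,h$ with $h\le T$, an integer $S\ge0$, and real numbers

$$\lambda\in[0,1],\qquad V\in[1/Q,\,T],\qquad\text{where } Q=KT.$$

Norms are Euclidean unless marked otherwise. An *instance* consists of a set, an oracle, and losses, all fixed before the game and satisfying two assumptions.

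**Assumption 1.** *The set $\mathcal K\subset\mathbb R^d$ is compact and convex, contains $0$, and has diameter at most $1$. The oracle is a fixed map with $\mathrm{LO}(c)\in\operatorname{argmin}_{x\in\mathcal K}c^\top x$.*

**Assumption 2.** *Each loss has the form $f_t(x)=\phi_t(x)+\frac\lambda2\|x\|^2$, where $\phi_t:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. Moreover, $V_T\le V$.*

These losses are $\lambda$-strongly convex and $2$-Lipschitz on $\mathcal K$, so they meet the assumptions of Wan, Xue, and Zhang (2021). As in that paper, variation is measured only on $\mathcal K$.

**Definition 1.** *A $(K,h,S)$-learner chooses $x_1$ from a random seed. After playing $x_t$, it has access to the index $t$, the seed, all earlier oracle answers, the entire functions $f_s$ with $t-h<s\le t$, and a string of $S$ bits written in the previous round. It makes $K$ adaptive LO calls, writes a new string, and chooses $x_{t+1}$. Its rules are arbitrary measurable maps. On every instance, its decisions must lie in $\mathcal K$ almost surely.*

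Computation and workspace within a round are unlimited. The seed and the exact oracle answers are stored for free. When $h=1$, each loss is discarded at the end of its round.

### A Lower Bound for Limited Memory

Define

$$\theta_1=\max\Big\{Q^{-1/4},\Big(\frac VQ\Big)^{1/5}\Big\},\quad \theta_2=\max\Big\{(\lambda Q)^{-1/3},\Big(\frac V{\lambda Q}\Big)^{1/4}\Big\},\quad \theta_3=\max\Big\{(hK)^{-1/2},\Big(\frac VQ\Big)^{1/3}\Big\},$$

with $\theta_2=\infty$ if $\lambda=0$, and let

$$\mathcal R=1+V+T\min\{\theta_1,\theta_2,\theta_3\}.$$

**Theorem 1.** *Let $P=CQ^{30}$ for a sufficiently large absolute constant $C$. If $d\ge P^2$ and $S\le2^{d/P}$, then for every $(K,h,S)$-learner there is an instance satisfying Assumptions 1 and 2 on which*

$$\mathbb E[R_D]=\Omega(\mathcal R).$$

*The implied constant is absolute. The set is a polytope, and each $\phi_t$ is piecewise linear and specified by at most $Pd(S+d)$ bits.*

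**Remark.** The bound with $h=1$ also covers first-order algorithms with unlimited real-valued memory. In our construction, $\phi_t$ is a maximum of linear functions whose coefficients lie in a fixed set of at most five numbers. An active coefficient vector takes $3d$ bits and gives both a subgradient and the value. Hence an algorithm making $m$ such queries in total, each to the current loss and anywhere in $\mathbb R^d$, can be replayed from its seed, its LO answers, and $3dm$ bits. The proof uses feasibility only on the constructed instances. It therefore applies to OCG+ and Multi-OCG+ in exact arithmetic, with this choice of subgradients.

### A Matching Algorithm for a Known Variation Budget

The upper bound combines known techniques. Algorithm 1 is an online Frank–Wolfe variant with an auxiliary infeasible point, in the spirit of Garber and Kretzu (2022). We analyze it with a potential, as do Weibel et al. (2026a), and round its state so that it fits in finitely many bits.

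> **Algorithm 1**
>
> **Input:** $N$, $a\ge15$, $\mu\in\{0,\lambda\}$. Set $z_1=y_1=0$ and $\eta_k=(a+\mu k/2)^{-1/3}$.
>
> **For** $k=1,\dots,N$:
> 1. Take $g_k\in\partial F_k(z_k)$, where $F_k$ is the loss of the current round.
> 2. Set $v_k=\mathrm{LO}(z_k-y_k)$ and $z_{k+1}=z_k+\eta_k^2(v_k-z_k)$.
> 3. Let $y_{k+1}$ be $y_k-\eta_k^3g_k+\eta_k^2(z_k-y_k)$, with each coordinate rounded toward zero to a multiple of $\eta_N^4/(6\sqrt d)$.
>
> **Return** $\frac1N\sum_{k=1}^Nz_k$.

Following Thekumparampil et al. (2020), we also use the smoothed version of a loss $F=\phi+\frac\lambda2\|\cdot\|^2$:

$$\tilde F(x)=\min_{y\in\mathbb R^d}\Big\{\phi(y)+\tfrac{\sqrt N}2\|x-y\|^2\Big\}+\tfrac\lambda2\|x\|^2.$$

The learner selects the routine $j$ in the following table for which $\theta_j$ is smallest.

| $j$ | Routine with $N$ calls | $(b,q,\Gamma)$ |
|---|---|---|
| 1 | Algorithm 1 with $a=15N^{3/4}$, $\mu=0$ | $(1,1/4,T)$ |
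| 2 | Algorithm 1 with $a=15$, $\mu=\lambda$ | $(\lambda,1/3,T)$ |
| 3 | Frank–Wolfe from $0$ on $\tilde F$, where $F$ is the loss when the routine starts | $(1,1/2,h)$ |

It sets $\gamma=\min\{\Gamma,\lceil(T/V)(V/(bQ))^{q/(1+q)}\rceil\}$ and divides time into stages of lengths $\gamma_i=\min\{2^{i-1},\gamma\}$. In stage $i$ it runs the routine with $N=K\gamma_i$, and it plays the output throughout stage $i+1$. In the first round it plays $0$.

**Theorem 2.** *In every dimension, this is a deterministic $(K,h,S)$-learner with $S=O(d\log(2dQ))$. Under Assumptions 1 and 2, it ensures $R_D=O(\mathcal R)$, with an absolute constant.*

Thus the minimax regret is $\Theta(\mathcal R)$ whenever $d\ge P^2$ and $S$ lies between the memory used in Theorem 2 and $2^{d/P}$. Both corollaries refer to this range.

**Corollary 1.** *For $1\le V\le T$, the minimax regret has the following order.*

| | $h=1$ | $h=T$ |
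|---|---|---|
| $\lambda=0$ | $V+\min\{T^{4/5}(V/K)^{1/5},\,T/\sqrt K\}$ | $V+T^{2/3}(V/K)^{1/3}$ |
| $\lambda=1$ | $V+\min\{T^{3/4}(V/K)^{1/4},\,T/\sqrt K\}$ | $V+T^{2/3}(V/K)^{1/3}$ |

**Corollary 2.** *(a) Let $\lambda=0$, $T^{-1/2}\le V\le T$, and $\gamma=(T/V)^{2/3}$. Regret $O(T^{2/3}V^{1/3})$ is attainable if and only if $hK=\Omega(\gamma)$.*

*(b) Let $\lambda=1$, $1/T\le V\le T$, and $\gamma=\sqrt{T/V}$. Regret $O(\sqrt{TV})$ is attainable if and only if $K\min\{h,\gamma\}=\Omega(\gamma^2)$.*

**Remark.** For $h=1$, the two branches in Corollary 1 cross at $K=(T/V)^{2/3}$ and at $K=T/V$, respectively. These are the oracle counts of OCG+, up to a logarithm in the second case. Below them, seeing the whole loss is no more useful than taking subgradients at feasible points.

Routine 3 holds only one loss at a time. Hence $Pd(S+d)$ bits achieve the $h=T$ rate on the very instances that defeat $S$ bits. In this sense, a useful summary must be as large as a whole loss, up to a factor polynomial in $d$ and $Q$.

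The per-round cap also matters. With only a total budget of $Q$ calls, Routine 3 could finish within one round and attain the $h=T$ rate with $h=1$. For static regret, the two kinds of budget give the same rate (Aggarwal 2026).

## Theoretical Analysis

We prove Theorem 1 and its lemmas first, followed by Theorem 2 and the corollaries.

### Proof of Theorem 1

The term $1+V$ is standard. Take $\mathcal K=[-\nu,\nu]e_1$ with $\nu\le1/2$, and $\phi_t(x)=\pm e_1^\top x$. A fresh uniform sign gives $\mathbb E f_t(x_t)\ge0$, while $\min_{\mathcal K}f_t\le-\nu/2$. Independent signs with $\nu=V/(2T)$ give $V_T\le V$ and expected regret at least $V/4$. One common sign with $\nu=1/2$ gives $V_T=0$ and expected regret at least $1/4$.

The remaining term comes from the following lemma.

**Lemma 1.** *Let $\epsilon>0$ and positive integers $n,\ell$ satisfy*

1. $32\epsilon^2K\ell\le1$,
2. $8(n+4)\epsilon\max\{\epsilon,\lambda\}\le1$,
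3. $h\le\ell$ *or* $n=1$,
4. $\epsilon\lfloor(T-1)/(n\ell)\rfloor\le V/2$.

*Let $A=\lceil2Q\epsilon^{-4}\rceil$. If $d\ge A^{20}$ and $S\le\exp(d/A^{10})$, then every $(K,h,S)$-learner has $\mathbb E[R_D]\ge\epsilon T/32$ on some instance. Its set is a polytope, and each $\phi_t$ is piecewise linear and specified by at most $A^8d(S+d)$ bits.*

Write $\theta=\min_j\theta_j$, so that $Q^{-1/2}\le\theta\le\theta_3\le1$.

*Case 1: $\theta_3=(hK)^{-1/2}$.* Choose

$$\epsilon=\frac\theta{40},\qquad \ell=\Big\lfloor\frac1{32\epsilon^2K}\Big\rfloor\ge h,\qquad n=\Big\lfloor\frac1{40\epsilon\max\{\epsilon,\lambda\}}\Big\rfloor\ge1.$$

Conditions 1–3 hold, using $n+4\le5n$. The inequalities $\theta\le\theta_1$ and $\theta\le\theta_2$ imply that $Q\theta^4$ and $\lambda Q\theta^3$ are both at most $\max\{1,V/\theta\}$. Therefore

$$\frac T{n\ell}\le5120\,Q\epsilon^3\max\{\epsilon,\lambda\}\le Q\theta^3\max\{\theta,\lambda\}\le\max\{1,V/\theta\}.$$

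It follows that $\lfloor(T-1)/(n\ell)\rfloor\le V/\theta$, which gives condition 4.

*Case 2: $\theta_3=(V/Q)^{1/3}$.* If $K\theta_3^2\ge1$, then $T\theta\le T\theta_3=V/(K\theta_3^2)\le V$, and we are done. Otherwise take $\epsilon=\theta_3/40$, $n=1$, and $\ell=\lfloor1/(32\epsilon^2K)\rfloor\ge1$. Conditions 1–3 hold, and $\epsilon T/\ell\le64Q\epsilon^3\le V/2$ gives condition 4.

In both applications, $\epsilon\ge\theta/40\ge Q^{-1/2}/40$. Thus $A=O(Q^3)$, and $A^{10}\le P$ for large $C$. Lemma 1 gives expected regret at least $T\theta/1280$. The largest of our three lower bounds is $\Omega(\mathcal R)$. ∎

### Proof of Lemma 1

Condition 1 implies $A\ge2048Q$. Set

$$L=K\ell,\qquad \rho=A^{-4},\qquad \delta=A^{-7},\qquad p=\lfloor d/A\rfloor,\qquad M=A^7(S+d).$$

Divide time into *epochs* of $\ell$ rounds, and group the epochs into *blocks* of $n+1$. The first $n$ epochs of a block are *active* and the last is *idle*. The horizon may cut the final block short. At least $T/2$ rounds are active.

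**Random directions.** Each block has its own directions, of three kinds:

- steps $\xi_1,\dots,\xi_{n+2}$;
- keys $\zeta_0,\zeta_1$;
- tags $\tau_{i,j}$ for $1\le i\le n+1$ and $1\le j\le L$.

We suppress the block index. There are at most $T(n+4)(L+1)\le A$ directions in total. Assign to each direction $\omega$ a fixed set $I(\omega)$ of $p$ coordinates, with these sets disjoint. A step or key has independent uniform entries $\pm p^{-1/2}$ on its set and is zero elsewhere. A tag is a uniformly random standard basis vector indexed by its set. All directions are drawn independently. They are orthonormal, and for every fixed $c$ with $\|c\|\le1$,

$$\mathbb E(c^\top\omega)^2\le1/p.\tag{1}$$

**The set.** The *atoms* of a block are

$$u_{i,j}=s_{i,j}\Big(\epsilon\sum_{k\le i}\xi_k+\frac{\tau_{i,j}}4\Big),\qquad u_*=s_*\epsilon\Big(\sum_{k\le n+2}\xi_k+\zeta_0+\zeta_1\Big).$$

Order all atoms by block, and lexicographically within a block with $u_*$ last. There are at most $A$ atoms. The factor $s$ of the $m$-th atom is $1-m/(2A)\in[1/2,1]$.

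The *core* is $2\rho$ times a fixed $\frac12$-net of the unit sphere with at most $5^d$ points. For every unit $c$, some core point $v$ has $c^\top v\le-\rho$. In particular, the convex hull of the core contains $0$.

Let $\mathcal K$ be the convex hull of the core and the atoms. By condition 2, all these points have norm at most $1/2$. The oracle returns the first minimizer among them, with the core listed first. Hence Assumption 1 holds.

**The losses.** For $i\le n$, define

$$w_i^*=\xi_{i+2}-\zeta_{i\bmod2}.$$

For each epoch $i<n$ that begins within the horizon, draw $M$ *decoys*. These are copies of $w_i^*$ in distribution, independent of each other and of everything else. Overwrite one uniformly chosen decoy with $w_i^*$, and call the resulting list $W_i$. Throughout an active epoch $i$, set

$$2\phi_t(x)=-\xi_i^\top x+4\epsilon\sum_{k\in\{i,i+1\}}\sum_{j=1}^L\|x_{I(\tau_{k,j})}\|_\infty+\max_{w\in W_i}w^\top x,\tag{2}$$

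omitting the last term if $i=n$. In idle epochs, set $\phi_t=0$. The middle term depends on the fixed coordinate sets of the tags, but not on the tags themselves.

The three terms use disjoint coordinates and have Lipschitz constants at most $1$, $4\epsilon\sqrt{2L}\le1$, and $\sqrt2$. Thus $\phi_t$ is convex and $1$-Lipschitz. Given the parameters and $t$, it is specified by $M+1$ sign vectors, as the lemma requires.

Let $\mathcal E$ be the event that $|w^\top\omega|\le\rho$ for all decoys $w$ and directions $\omega$. Each decoy overlaps only two directions. Put $y=d/A^{10}\ge A^{10}$. Then $4A^8\le y$, $S+d\le2e^y$, and $p\rho^2/2\ge3y$. Hoeffding's inequality and a union bound give

$$\Pr(\mathcal E^c)\le4AMe^{-p\rho^2/2}\le2ye^{-2y}\le1/4.$$

**The variation is small.** We claim that on $\mathcal E$, in every active round of a block,

$$\big|\phi_t(x)+\tfrac12\zeta_0^\top x\big|\le4\rho\qquad\text{for all }x\in\mathcal K.\tag{3}$$

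Every $x\in\mathcal K$ is within $2\rho$ of a point $\bar x$ in the convex hull of $0$ and the atoms. For each tag $\tau$, we have $\|\bar x_{I(\tau)}\|_\infty=\tau^\top\bar x$. The vector $w_i^*$ has nonnegative inner product with every atom, and every decoy satisfies $w^\top\bar x\le2\epsilon\rho\le\rho$. Hence the last term of (2) at $\bar x$ is within $\rho$ of $w_i^{*\top}\bar x$. This also holds for the omitted term when $i=n$, since $w_n^*$ is orthogonal to all atoms. Therefore $|2\phi_t(\bar x)-g^\top\bar x|\le\rho$, where

$$g=-\xi_i+4\epsilon\sum_{k\in\{i,i+1\}}\sum_{j=1}^L\tau_{k,j}+w_i^*.$$

Direct calculation gives

$$g^\top u_{k,j}=s_{k,j}\epsilon\big(-\mathbf 1[k\ge i]+\mathbf 1[k\in\{i,i+1\}]+\mathbf 1[k\ge i+2]\big)=0,\qquad g^\top u_*=-s_*\epsilon.$$

Also, $g$ is orthogonal to the atoms of other blocks. Thus $g^\top\bar x=-\zeta_0^\top\bar x$. Passing from $\bar x$ to $x$ changes $2\phi_t(x)+\zeta_0^\top x$ by at most $6\rho$, which proves (3).

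So on $\mathcal K$, up to an error of $4\rho$, the function $\phi_t$ changes only on entering or leaving an idle epoch. Each such change is at most $\epsilon/2$, because $|\zeta_0^\top x|\le\epsilon$ on $\mathcal K$. At most $\lfloor(T-1)/(n\ell)\rfloor$ idle epochs begin within the horizon. By condition 4,

$$V_T\le V/2+8\rho T\le V/2+1/(2Q)\le V.$$

Hence Assumption 2 holds on $\mathcal E$.

**A restricted game.** For the analysis, we *release* directions on a fixed schedule within each block:

- $\xi_i$ is released at the start of epoch $i$, for $i\le n+1$;
- $\tau_{i,j}$ is released after the $j$-th query of epoch $i$ is submitted and before it is answered;
- $\xi_{n+2},\zeta_0,\zeta_1$ are released after the block ends.

An atom is released once all its directions are. In the *restricted game*, the oracle returns the first minimizer among the core and the released atoms.

A *probe* is an LO query or a decision, where a decision counts as submitted when it is chosen. There are at most $2Q\le A$ probes. Fix a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points. The *record* of a probe $c\ne0$ is the net point nearest to $c/\|c\|$, with ties broken in a fixed order. The record of $0$ is $0$. A probe is *lucky* if its record $\hat c$ satisfies $|\hat c^\top\omega|>\delta$ for some direction $\omega$ that is unreleased when the probe is submitted.

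**Lemma 2.** *In the restricted game, the probability that some probe is lucky is at most $1/4$.*

We prove this below. Suppose that no probe of the restricted game is lucky. Then every probe $c$ satisfies

$$|c^\top\omega|\le2\delta\|c\|\qquad\text{for each direction }\omega\text{ unreleased at its submission.}\tag{4}$$

**The two games coincide.** A zero query has the same answer in both games. Otherwise, normalize the $j$-th query $c$ of epoch $i$ to unit length. Let $\alpha=\epsilon\sum_{k\le i}c^\top\xi_k$ and $s=s_{i,j}$, and let $\beta$ be the minimum value found by the restricted oracle. Using the core, the atom $u_{i,j}$, and (4),

$$\beta\le-\rho,\qquad \beta\le s\alpha+2A\delta.$$

An unreleased atom $u'$ of the same block, with factor $s'$, satisfies $c^\top u'\ge s'\alpha-2A\delta$ by (4). Put $\kappa=s'/s\le1-1/(2A)$. Since $8A^2\delta<\rho$,

$$\beta\le\kappa(s\alpha+2A\delta)-(1-\kappa)\rho\le s'\alpha+2A\delta-\frac\rho{2A}<c^\top u'.$$

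An atom $u'$ of a later block satisfies $c^\top u'\ge-2A\delta>-\rho\ge\beta$. So no unreleased atom is a minimizer, and the true oracle gives the same answer. By induction, the two games coincide.

**The regret.** With probability at least $1/2$, the event $\mathcal E$ holds and no probe is lucky. On $\mathcal E$ the instance is valid, so the decisions are feasible almost surely. In an active round $t$, the key $\zeta_0$ of the current block was unreleased when $x_t$ was chosen. Thus (3) and (4) give $f_t(x_t)\ge-5\rho$. By (3) and condition 2,

$$f_t(u_*)\le-\frac{s_*\epsilon}2+\frac\lambda2s_*^2(n+4)\epsilon^2+4\rho\le-\frac{7\epsilon}{32}+4\rho.$$

Each active round therefore contributes at least $7\epsilon/32-9\rho\ge\epsilon/8$. Feasible decisions never contribute negatively, so $\mathbb E[R_D\mathbf 1_{\mathcal E}]\ge\epsilon T/32$. The construction is independent of the seed. Hence some realization in $\mathcal E$ has expected regret at least $\epsilon T/32$. ∎

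### Proof of Lemma 2

We use the standard information-theoretic argument for the index problem (see Kremer, Nisan, and Ron 1999 for the problem, and Shamir 2014 for a related argument).

**Lemma 3.** *Let $w,w_1,\dots,w_M$ be i.i.d. on a finite set, and let $W=(w_1,\dots,w_M)$. Obtain $W'$ by overwriting an independent uniformly chosen entry of $W$ with $w$. If $\Psi$ takes at most $2^B$ values, then the total variation distance between $(w,\Psi(W'))$ and $(w,\Psi(W))$ is at most $\sqrt{B/M}$.*

*Proof.* Let $J$ be the chosen position. The first pair has the law of $(w_J,\Psi(W))$, and the law of the second is the product of its marginals. Their relative entropy is therefore the mutual information

$$\mathrm I(w_J;\Psi(W))\le \mathrm I(w_J,J;\Psi(W))=\frac1M\sum_{j=1}^M\mathrm I(w_j;\Psi(W))\le\frac{B\ln2}M.$$

The last step uses independence of the $w_j$. Pinsker's inequality finishes the proof. ∎

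The *transcript* consists of the learner's strings, the indices of the oracle answers, and the records of the probes. Its length in bits is at most

$$TS+Q\lceil\log_2(5^d+A)\rceil+A\lceil\log_2((3/\delta)^d+1)\rceil\le A^3(S+d)=:B.$$

The transcript and the directions determine whether some probe is lucky.

Number the lists chronologically from $1$ to $r$, where $r\le A$. Let $H_e$ be the restricted game in which the first $e$ lists consist only of decoys, with no entry overwritten. Then $H_0$ is the game in the lemma. The other games need not satisfy Assumption 2, but we do not use feasibility in them.

In $H_r$, by (2) and induction, each probe is a function of the seed, the decoys, and the directions already released. Its record is therefore independent of every unreleased direction. By (1), Markov's inequality, and a union bound, the probability of a lucky probe in $H_r$ is at most $A^2/(p\delta^2)\le A^{-3}$. If $n=1$, there are no lists and we are done. Otherwise $h\le\ell$.

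Now compare $H_{e-1}$ and $H_e$. Let the $e$-th list be $W_i$ in some block. Let $Z$ contain the seed and all the independently drawn variables, except for $\xi_{i+2}$, $\zeta_{i\bmod2}$, and the decoys and overwritten position of this list. Let $Y$ be the transcript through the end of epoch $i+1$, or through round $T$ if that comes first. We need two facts.

*First, $Y=\Psi_Z(W_i)$, with the same map $\Psi_Z$ in both games.* The two excluded directions are unreleased throughout this period, so the restricted oracle does not use them. Earlier lists contain only decoys. The vector written into $W_{i+1}$, if that list exists, involves $\xi_{i+3}$ and the other key, both of which belong to $Z$. This is why the construction alternates between two keys.

*Second, all directions and the full transcript are determined by $(Z,w_i^*,Y)$, by the same map in both games.* The vector $w_i^*$ determines the two excluded directions, as their supports are disjoint. Since $h\le\ell$, no loss containing $W_i$ is accessible after epoch $i+1$. The learner's string and all its earlier oracle answers can be recovered from $Y$ and the directions.

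Condition on $Z$ and apply Lemma 3. The probabilities of a lucky probe in $H_{e-1}$ and $H_e$ differ by at most $\sqrt{B/M}=A^{-2}$. Summing over $e$, the probability in $H_0$ is at most $A^{-1}+A^{-3}\le1/4$. ∎

### Proof of Theorem 2

We first bound the error of Algorithm 1.

**Lemma 4.** *For every $u\in\mathcal K$, Algorithm 1 satisfies*

$$\sum_{k=1}^N\big(F_k(z_k)-F_k(u)\big)\le\frac a2+8\sum_{k=1}^N\eta_k.$$

*Proof.* We have $\eta_k^2\le1/6$, $z_k\in\mathcal K$, and $\|g_k\|\le2$. By induction $\|y_k\|\le2$, since $2(1-\eta_k^2)+\eta_k^2(1+2\eta_k)\le2$ and rounding does not increase the norm.

Let $\Phi_k=\|y_k-u\|^2+\|z_k-y_k\|^2$. Drop the index $k$, and write $r=z-y$, $\Delta y=-\eta^3g+\eta^2r$, and $\Delta z=\eta^2(v-z)$. Before rounding, $\Phi/2$ changes by

$$(z-u-2r)^\top\Delta y+r^\top\Delta z+\tfrac12\|\Delta y\|^2+\tfrac12\|\Delta z-\Delta y\|^2.$$

Since $r^\top v\le r^\top u$, the first two terms sum to at most

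$$-\eta^3g^\top(z-u)+2\eta^3g^\top r-2\eta^2\|r\|^2\le-\eta^3g^\top(z-u)-\eta^2\|r\|^2+4\eta^4.$$

The last two sum to at most $\frac32\|\Delta y\|^2+\|\Delta z\|^2\le3\eta^4+\frac12\eta^2\|r\|^2$. Rounding moves $y$ by at most $\eta^4/6$, and $\Phi/2$ is $6$-Lipschitz in $y$ on the ball of radius $2$. Thus

$$g^\top(z-u)\le\frac{\Phi_k-\Phi_{k+1}}{2\eta^3}-\frac{\|r\|^2}{2\eta}+8\eta.$$

The function $F_k$ is $\mu$-strongly convex, and $\Phi_k\le2\|z-u\|^2+3\|r\|^2$. As $1/(2\eta)\ge3\mu/4$, we obtain

$$F_k(z_k)-F_k(u)\le\frac{\Phi_k-\Phi_{k+1}}{2\eta_k^3}-\frac\mu4\Phi_k+8\eta_k=\frac{\Phi_k}{2\eta_{k-1}^3}-\frac{\Phi_{k+1}}{2\eta_k^3}+8\eta_k.$$

Sum over $k$, using $\Phi_1\le1$ and $\eta_0^{-3}=a$. ∎

For Routines 1 and 2, Lemma 4 bounds the average error by $23(bN)^{-q}$.

For Routine 3, we use Theorem 1 of Jaggi (2013): on a set of diameter at most $1$, $N$ Frank–Wolfe steps with sizes $2/(k+2)$, $k=0,1,\dots$, minimize a convex $\beta$-smooth function to error at most $2\beta/(N+2)$. By the standard properties of the Moreau envelope, $\tilde F$ is convex, $(\sqrt N+1)$-smooth, and satisfies $0\le F-\tilde F\le1/(2\sqrt N)$. So the error on $F$ is at most $5/\sqrt N$.

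Let $U_i$ be the variation within the union of stages $i$ and $i+1$, so that $\sum_iU_i\le2V$. Any two losses in these stages differ by at most $U_i$ on $\mathcal K$. By convexity, each round of stage $i+1$ has regret at most $23(bK\gamma_i)^{-q}+2U_i$. The first round has regret at most $1$.

Since $\gamma_{i+1}\le2\gamma_i$ and $q\le1/2$, the optimization errors from stages with $\gamma_i<\gamma$ form a geometric sum of order $\gamma(bK\gamma)^{-q}$. As $\gamma\le T$,

$$R_D=O\big(1+T(bK\gamma)^{-q}+\gamma V\big).$$

Substituting the chosen $\gamma$ gives

$$R_D=O\Big(1+V+T\max\big\{(bK\Gamma)^{-q},(V/(bQ))^{q/(1+q)}\big\}\Big)=O(1+V+T\theta_j).$$

It remains to check Definition 1. Every feasible iterate and every output is a predetermined convex combination of $0$ and oracle answers. The only additional state in Routines 1 and 2 is the rounded vector $y_k$, which takes $O(d\log(2dQ))$ bits. Routine 3 needs no bits and uses its loss for at most $\gamma\le h$ rounds. ∎

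### Proofs of Corollaries 1 and 2

For $V\ge1$, the second entries dominate in $\theta_1$ and $\theta_2$. If $h=T$, then $\theta_3=(V/Q)^{1/3}$ is the smallest of the three quantities. If $h=1$, the second entry of $\theta_3$ can be absorbed, because

$$T(V/Q)^{1/3}=V^{1/3}(T/\sqrt K)^{2/3}\le V+T/\sqrt K.$$

Also, $\theta_2\le\theta_1$ when $\lambda=1$. This proves Corollary 1.

In Corollary 2(a), the target is $T/\sqrt\gamma\ge\max\{1,V\}$. We have $\theta_1\ge(K\gamma^{3/2})^{-1/5}$, which is $O(\gamma^{-1/2})$ only if $K=\Omega(\gamma)$. Moreover, $\theta_3=\max\{(hK)^{-1/2},K^{-1/3}\gamma^{-1/2}\}$ is $O(\gamma^{-1/2})$ exactly when $hK=\Omega(\gamma)$.

In part (b), the target is $T/\gamma\ge\max\{1,V\}$. We have $\theta_1\ge\theta_2\ge(K\gamma^2)^{-1/4}$, which is $O(1/\gamma)$ only if $K=\Omega(\gamma^2)$. Moreover, $\theta_3=O(1/\gamma)$ exactly when $hK=\Omega(\gamma^2)$ and $K=\Omega(\gamma)$. ∎

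## Conclusion

We determined the minimax dynamic regret of high-dimensional projection-free learning with full information, limited retention, and subexponential memory. In this regime, the oracle counts of OCG+ are optimal among learners that discard each loss, up to logarithms in the strongly convex case. Keeping a single loss for longer gives a polynomial improvement.

The lower bound requires a dimension that is a large polynomial in $KT$, which we have not optimized. It also uses the fact that $V_T$ does not constrain the losses outside $\mathcal K$. The matching algorithm is given $V$, and we leave open whether the same rate is attainable without it.
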